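\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\numberwithin{equation}{section}

\title[Asian Options with Several Marginals]{Sharp Upper Bounds for Asian Options with Several Marginals via Calendar Spreads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest model-independent price of an Asian option with convex payoff on a single asset, averaged continuously or with any other non-negative weights. For any finite number of given marginals we show that this price is the value of a discrete martingale transport problem: it suffices to consider martingales which jump directly after each maturity and then rest. The case of two marginals is a conjecture of Stebegg. The result follows from a comparison theorem in convex order. This theorem also shows that the bound increases with the prices of calendar spreads, although it need not increase with the prices of calls. If only finitely many calls are quoted and the asset has a bounded range, the continuous time bound is the value of a finite linear program and is attained by a model and by a superhedge. Examples show that the reduction fails for baskets and for sums of two Asian options with different fixing dates.
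\end{abstract}

\maketitle

\section{Introduction}

An Asian option pays a function of the average price of an asset over a period of time. The vanilla options used to hedge it expire on a few dates only. They say little about the asset between these dates, or about the dependence between its values at different dates. Models which fit the same quotes can therefore disagree about the Asian option, and one would like to know the largest price that any of them can produce.

Questions of this kind go back to Hobson's work on the lookback option \cite{Ho98}. Many have been answered by Skorokhod embedding, but a time average is not invariant under time changes, which puts it outside the usual scope of that method. Martingale optimal transport \cite{BHP13,GHT14,DS15} does cover Asian options and identifies the largest price with the cost of superhedging. It does not tell us what an extremal model does between two maturities.

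Stebegg \cite{St14} answered this for convex payoffs and one maturity: the asset should jump to its terminal value at once. He conjectured that with two maturities it should likewise jump at the start of each of the two periods. He proved this for calls and two periods of equal length, and left the case of more maturities aside. The difficulty is that moving a jump forward in time can lower the price within a given model. The loss has to be recovered by changing the dependence between all later values.

We prove the conjecture for every convex payoff, every finite number of maturities and every non-negative averaging measure. It is a special case of a comparison theorem. If the calendar spreads of a martingale cost no more than those of the market, then its average is dominated in convex order by the average of a calibrated martingale which jumps only at the start of each period. Behind this lies a pathwise statement. A superhedge of the discretely sampled option by finitely many calls can be converted, at no extra cost, into a superhedge of the continuously sampled option whose option positions are all long calendar spreads.

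The pathwise statement also handles finitely many strikes and maturities with bid and ask prices. For an asset with bounded range, the sharp upper bound is then given by a finite linear program, with no discretisation error in time or in space. All of our results concern the upper bound. They reduce it to a discrete problem, for which we do not claim a closed formula.

We fix the setting in Section 2 and review earlier bounds in Section 3. Section 4 contains the comparison theorem and the superhedge. Section 5 treats finitely many strikes and, for square-integrable right-continuous marginals, infinitely many maturities. Section 6 gives three examples which mark the limits of the theory.

\section{The Pricing Problem}

We work with forward prices on $[0,T]$ which start at a given $x_0\in\R$. The averaging is described by a non-negative Borel measure $\alpha$ on $(0,T]$ of total mass $W\in(0,\infty)$. A \emph{path} is an $\alpha$-integrable Borel function $x:[0,T]\to\R$ starting at $x_0$. We write
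\[
A_t(x):=\int_{(0,t]}x_s\,\alpha(ds).
\]
An Asian option pays $\phi(A_T)$, where $\phi:\R\to\R$ is convex. Continuous averaging corresponds to $\alpha(dt)=dt/T$, and discrete averaging to a sum of point masses. Deterministic interest rates can be absorbed into $\alpha$.

The maturities of the vanilla options are $0=t_0<t_1<\dots<t_n=T$. We put
\[
I_i:=(t_{i-1},t_i],\qquad w_i:=\alpha(I_i).
\]
For $y\in\R^n$ we always use the notation $y_0:=x_0$, $z_0:=0$ and $z_i:=w_1y_1+\dots+w_iy_i$. For a random vector $Y$ these sums are denoted by $Z_i$.

\subsection{Models}

\begin{definition}[Model]
A \emph{model} is a martingale $(X_t)_{t\in[0,T]}$ with $X_0=x_0$, defined on some filtered probability space and jointly measurable in $(t,\omega)$.
\end{definition}

No further path regularity is imposed. By Fubini's theorem $A_t(X)$ is integrable and agrees almost surely with a variable which is measurable at time $t$.

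The call prices for all strikes at maturity $t_i$ determine a marginal law $\mu_i$ \cite{BL78}. We assume that these laws have finite first moments and that
\[
\mu_0:=\delta_{x_0}\preceq\mu_1\preceq\dots\preceq\mu_n,
\]
where $\preceq$ is the convex order. We set $C_i(k):=\int(x-k)_+\,d\mu_i(x)$. A model is \emph{calibrated} if $X_{t_i}\sim\mu_i$ for every $i$. We write $\cM$ for the set of laws of discrete martingales $(Y_1,\dots,Y_n)$ with $Y_i\sim\mu_i$. It is non-empty by Strassen's theorem \cite{St65}.

\begin{definition}[Step Model]
The \emph{step model} of a martingale $(Y_1,\dots,Y_n)$ with mean $x_0$ is given by $X_0:=x_0$ and $X_t:=Y_i$ for $t\in I_i$.
\end{definition}

In a step model $A_{t_i}=Z_i$. The supremum of the prices in calibrated step models is thus the value of the martingale transport problem
\[
\bar D(\phi):=\sup_{\pi\in\cM}\int\phi(w_1y_1+\dots+w_ny_n)\,d\pi(y).
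\]

\subsection{Superhedges}

Let $S$ be a set of strikes and $J$ its convex hull. We allow two cases: either $S=J=\R$, or $S$ is finite, has at least two points, and $x_0\in J$.

\begin{definition}[Long Calendar Spread]
A \emph{vanilla payoff} is a function on $J$ which is the sum of an affine function and a finite linear combination of calls $(x-k)_+$ with $k\in S$. A \emph{long calendar spread} over $I_i$ is a claim $g(x_{t_i})-g(x_{t_{i-1}})$, where $g$ is a convex vanilla payoff.
\end{definition}

Up to a trade in the asset, a long calendar spread is a non-negative combination of the claims $(x_{t_i}-k)_+-(x_{t_{i-1}}-k)_+$.

\begin{definition}[Trading Gain]
Let $\Delta_i,\theta_i:\R\times J\to\R$ be bounded Borel functions. For a path $x$ in $J$ put $a_i:=A_{t_i}(x)$ and
\begin{align*}
\Gamma_i(x):={}&\Delta_i(a_{i-1},x_{t_{i-1}})\,(x_{t_i}-x_{t_{i-1}})\\
&-\int_{I_i}\theta_i(a_{i-1}+w_ix_s,x_s)\,(x_{t_i}-x_s)\,\alpha(ds).
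\end{align*}
We call $\Gamma:=\Gamma_1+\dots+\Gamma_n$ a \emph{trading gain}.
\end{definition}

The investor buys $\Delta_i$ shares at $t_{i-1}$, sells $\theta_i\,\alpha(ds)$ shares at time $s\in I_i$, and closes the position at $t_i$. The holdings are bounded and of bounded variation. The martingale property and Fubini's theorem give $E[\Gamma(X)]=0$ for every $J$-valued model.

\section{A Brief Review of Known Bounds}

The classical upper bound for a discretely sampled Asian call comes from the inequality $(\sum w_iy_i-K)_+\le\sum w_i(y_i-k_i)_+$, valid whenever $\sum w_ik_i=K$. See Simon, Goovaerts and Dhaene \cite{SGD00}. It corresponds to the comonotone coupling of the marginals, which is usually not a martingale. For two fixing dates, optimal martingale couplings are described in \cite[Theorem 4.2]{St14}. Engström, Källblad and Karlsson \cite{EKK24} treat more dates numerically.

For continuous averaging and one marginal, \cite[Section 5.1]{St14} gives the upper bound $\int\phi\,d\mu_1$ together with a superhedge. Cox and Källblad \cite{CK17} handle non-convex payoffs for one marginal by dynamic programming. Herrmann and Stebegg \cite{HS19} prescribe an initial and a terminal law and treat Asian and American options together. They observe that the two problems separate once further marginals are given.

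For two maturities $t_1<T$, Conjecture 5.4 of \cite{St14} states that every martingale with $X_{t_1}\sim\mu_1$ and $X_T\sim\mu_2$ satisfies
\begin{equation}\label{conj}
E\big[\phi\big(t_1X_t+(T-t_1)X_T\big)\big]\le\sup_{\pi\in\cM}\int\phi\big(t_1y_1+(T-t_1)y_2\big)\,d\pi
\end{equation}
for $0\le t\le t_1$. Theorem 5.5 of that paper proves this for calls and $t_1=T/2$, through a case analysis of binomial trees.

With finitely many strikes, Bäuerle and Schmithals \cite[Theorem 4.9]{BS21} consider directionally convex payoffs which depend on the asset at two quoted maturities. For nested strike sets and a bounded range they show that the worst marginals come from linear interpolation of the call prices. Extremal models on the strike grid also appear in the work of Hobson and Neuberger \cite{HN17} on American options. Hedges built from a chain of convex functions are used for Bermudan puts by Karbach \cite{Ka26}.

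Our proof uses two known ideas. One is to construct hedges by iterated concave envelopes, as in Beiglböck and Nutz \cite{BN14}. The other is that supermodularity survives certain optimisations, a theme of lattice programming \cite{To98}. Hiew, Lim, Pass and Cruz de Souza \cite[Proposition 3.3]{HLPS23} use this for convex envelopes in the plane, in a backward induction for two assets. We take the envelope in the asset price alone and keep the running integral as a parameter. It matters that this parameter is one-dimensional: Example \ref{exsum} shows that the conclusion is false for general directionally convex functions of the path.

\section{Bounds for Finitely Many Marginals}

The following class of payoffs is stable under the backward induction which we are going to perform.

\begin{definition}[Directional Convexity]
A function $\psi:\R\times J\to\R$ is \emph{supermodular} if
\[
\psi(z',x)+\psi(z,x')\le\psi(z,x)+\psi(z',x')\qquad\text{for }z\le z',\ x\le x'.
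\]
It is \emph{directionally convex} if it is also convex in each variable separately. We write $\cD$ for the convex cone of Lipschitz, directionally convex functions.
\end{definition}

In the next two statements $J=\R$.

\begin{theorem}[Comparison Theorem]\label{mainthm}
Let $X$ be a model such that
\begin{equation}\label{spreads}
E[(X_{t_i}-k)_+]-E[(X_{t_{i-1}}-k)_+]\le C_i(k)-C_{i-1}(k)
\end{equation}
for all $k\in\R$ and $i=1,\dots,n$. Then there is a martingale $(Y_1,\dots,Y_n)$ with $Y_i\sim\mu_i$ such that
\begin{equation}\label{dcx}
E[\psi(A_{t_i}(X),X_{t_i})]\le E[\psi(Z_i,Y_i)]\qquad\text{for all $i$ and all }\psi\in\cD.
\end{equation}
In particular $A_T(X)\preceq w_1Y_1+\dots+w_nY_n$.
\end{theorem}

\begin{corollary}\label{maincor}
Let $\phi:\R\to\R$ be convex.
\begin{enumerate}[(i)]
\item The supremum of $E[\phi(A_T(X))]$ over all calibrated models equals $\bar D(\phi)$. So does the supremum over calibrated models with continuous paths. If $\int\phi(Wx)\,d\mu_n(x)<\infty$, the value is attained by a step model.
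\item Suppose that $\phi$ is strictly convex, $\bar D(\phi)<\infty$, and $\mu_n$ has a finite second moment. Then every calibrated model attaining $\bar D(\phi)$ satisfies $X_t=X_{t_i}$ almost surely, for every $i$ and $\alpha$-almost every $t\in I_i$.
\item Let $\mu'_0=\delta_{x_0}\preceq\mu'_1\preceq\dots\preceq\mu'_n$ be other marginals, with call prices $C'_i$ and bound $\bar D'(\phi)$. If $\lambda\ge1$ and $C'_i-C'_{i-1}\le\lambda(C_i-C_{i-1})$ for all $i$, then
\[
\bar D'(\phi)-\phi(Wx_0)\le\lambda\big(\bar D(\phi)-\phi(Wx_0)\big).
\]
\item If $\phi$ is Lipschitz, then $\bar D(\phi)$ is the infimum of the prices of portfolios of cash, long calendar spreads and a trading gain which dominate $\phi(A_T)$ on every path.
\end{enumerate}
\end{corollary}

Part (i) contains the conjecture \eqref{conj}. To see this, let $\alpha$ be Lebesgue measure and take the model which equals $X_t$ on $(0,t_1)$, $X_{t_1}$ at $t_1$ and $X_T$ on $(t_1,T]$. The theorem gives more than the conjecture asks for, since one martingale $Y$ serves for all payoffs and all expiries $t_i$ at once.

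Part (iii) with $\lambda=1$ says that the bound is monotone in the prices of calendar spreads. For $\lambda>1$ it is a stability estimate which does not depend on the number of maturities.

We will derive these statements from the following pathwise result, in which $S$ may be $\R$ or finite. We write $\conv$ and $\conc$ for the convex and concave envelopes of a function on $J$.

\begin{theorem}[Conversion of Superhedges]\label{hedgethm}
Let $\psi_1,\dots,\psi_n\in\cD$. Suppose that vanilla payoffs $v_i$ and functions $h_i:S^{i-1}\to\R$ satisfy
\begin{equation}\label{dischedge}
\sum_{i=1}^n\psi_i(z_i,y_i)\le\sum_{i=1}^nv_i(y_i)+\sum_{i=1}^nh_i(y_1,\dots,y_{i-1})(y_i-y_{i-1})
\end{equation}
for all $y\in S^n$. Define
\[
g_{n+1}:=0,\qquad g_i:=\conv(v_i+g_{i+1})\quad(i=n,\dots,1).
\]
Then the $g_i$ are convex vanilla payoffs, and there is a trading gain $\Gamma$ such that every path $x$ in $J$ satisfies
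\begin{equation}\label{conthedge}
\begin{split}
\sum_{i=1}^n\psi_i(A_{t_i}(x),x_{t_i})
&\le g_1(x_0)+\sum_{i=1}^n\big(g_i(x_{t_i})-g_i(x_{t_{i-1}})\big)+\Gamma(x)\\
&\le\sum_{i=1}^nv_i(x_{t_i})+\Gamma(x).
\end{split}
\end{equation}
\end{theorem}

The hypothesis only involves paths which are constant on each period and take their values in $S$ after time $0$. The conclusion holds for all paths in $J$. We collect the tools first and give the proofs afterwards.

\subsection{Duality in Discrete Time}

We use the duality theorem of Beiglböck, Henry-Labordère and Penkner \cite[Theorem 1.1 and the comments following it]{BHP13} in the following form.

\begin{theorem}\label{bhp}
The set $\cM$ is convex and weakly compact. If $\Psi:\R^n\to\R$ is Lipschitz, then $\max_{\pi\in\cM}\int\Psi\,d\pi$ equals the infimum of $\sum_i\int v_i\,d\mu_i$ over all vanilla payoffs $v_i$ on $\R$ and bounded continuous functions $h_i$ such that
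\[
\Psi(y)\le\sum_{i=1}^nv_i(y_i)+\sum_{i=1}^nh_i(y_1,\dots,y_{i-1})(y_i-y_{i-1})\qquad(y\in\R^n).
\]
\end{theorem}

We also note that $\pi\mapsto\int\Psi\,d\pi$ is weakly continuous on $\cM$ whenever $\Psi$ is continuous and $|\Psi(y)|\le\sum_if_i(y_i)$ with $f_i\in L^1(\mu_i)$. Indeed, the marginals are fixed, so $\Psi$ is uniformly integrable over $\cM$.

\subsection{Operations on Directionally Convex Functions}

One step of the backward induction consists of adding the current fixing to the running sum and then taking a concave envelope. The first two lemmas deal with these operations.

\begin{lemma}\label{shearlem}
If $B\in\cD$ and $w\ge0$, then $F(z,y):=B(z+wy,y)$ belongs to $\cD$.
\end{lemma}

\begin{proof}
A continuous function $B$ is directionally convex if and only if the increment $u\mapsto B(u+d)-B(u)$ is non-decreasing in both coordinates, where defined, for every $d\in\R_+^2$ parallel to an axis. A general increment with $d\in\R^2_+$ is a sum of two such increments, so we may equivalently allow all $d\in\R_+^2$. This condition is preserved under the linear map $(z,y)\mapsto(z+wy,y)$, which sends $\R\times J$ and $\R_+^2$ into themselves.
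\end{proof}

\begin{lemma}[Envelope Lemma]\label{envlem}
Let $F\in\cD$, let $g:J\to\R$ be convex and Lipschitz, and set $f(z,y):=F(z,y)-g(y)$. Suppose that $f(z,\cdot)$ has an affine majorant for at least one $z$. Then $V(z,\cdot):=\conc f(z,\cdot)$ is finite for every $z$, and $(z,x)\mapsto V(z,x)+g(x)$ belongs to $\cD$.
\end{lemma}

\begin{proof}
We use two descriptions of the envelope. It is the infimum of the affine majorants of $f(z,\cdot)$, and it satisfies
\begin{equation}\label{chords}
V(z,x)=\sup\big\{\lambda f(z,p)+(1-\lambda)f(z,q)\big\},
\end{equation}
where $p,q\in J$ and $\lambda\in[0,1]$ range over all solutions of $\lambda p+(1-\lambda)q=x$.

\emph{Lipschitz continuity and convexity in $z$.} Let $L$ be a Lipschitz constant of $f$. By \eqref{chords}, $V$ is finite everywhere, and it is convex and $L$-Lipschitz in $z$. It is also $L$-Lipschitz in $x$. For $J=\R$ this follows by translating $p$ and $q$. For $J=[b,c]$, the majorants $f(z,b)+L(x-b)$ and $f(z,c)+L(c-x)$ touch $V(z,\cdot)$ at the endpoints and bound its slopes.

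\emph{Convexity of $V+g$ in $x$.} Fix $z$. For $p<q$ in $J$ let $\ell_{p,q}$ be the affine function which agrees with $f(z,\cdot)$ at $p$ and $q$. Put
\[
u_{p,q}:=\begin{cases}\max\{F(z,\cdot),\,\ell_{p,q}+g\}&\text{on }[p,q],\\ F(z,\cdot)&\text{on }J\setminus[p,q].\end{cases}
\]
On $[p,q]$ this function is convex and dominates $F(z,\cdot)$, with equality at $p$ and $q$. Its slope therefore cannot drop at $p$ or $q$, so it is convex on $J$. By \eqref{chords}, $V(z,\cdot)+g=\sup_{p<q}u_{p,q}$ is convex as well.

\emph{Supermodularity.} Adding a function of $x$ alone does not affect supermodularity. Thus $f$ is supermodular, and it suffices to prove that $V$ is. Fix $z<z'$ and $x<x'$, and take affine functions $\ell\ge f(z,\cdot)$ and $\tilde\ell\ge f(z',\cdot)$. We claim that
\begin{equation}\label{smclaim}
V(z',x)+V(z,x')\le\ell(x)+\tilde\ell(x').
\end{equation}
The infimum over $\ell$ and $\tilde\ell$ then gives the result.

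If $\tilde\ell-\ell$ is non-decreasing, the left side of \eqref{smclaim} is at most $\tilde\ell(x)+\ell(x')\le\ell(x)+\tilde\ell(x')$. If $\tilde\ell-\ell$ is decreasing, then
\begin{equation}\label{allpairs}
f(z',y)+f(z,y')\le\ell(y)+\tilde\ell(y')\qquad\text{for all }y,y'\in J.
\end{equation}
Indeed, for $y\le y'$ the left side is at most $f(z,y)+f(z',y')$ by supermodularity. For $y>y'$ it is at most $\tilde\ell(y)+\ell(y')\le\ell(y)+\tilde\ell(y')$. Taking the concave envelope in \eqref{allpairs} first in $y$ and then in $y'$ gives $V(z',y)+V(z,y')\le\ell(y)+\tilde\ell(y')$ for all $y,y'\in J$. This contains \eqref{smclaim}.
\end{proof}

The third lemma compares the average over one period with the value at its end. When $B$ does not depend on its second variable, it is the one-marginal superhedge of \cite[Section 5.1]{St14}. Supermodularity lets us keep the strategy adapted when $B$ depends on the end value too.

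\begin{lemma}\label{periodlem}
Let $B\in\cD$, and let $\theta$ be its right derivative in the first variable. Let $x$ be a path in $J$, let $a\in\R$, and write $y:=x_{t_i}$ and $w:=w_i$. Then
\[
B\Big(a+\int_{I_i}x_s\,\alpha(ds),\,y\Big)\le B(a+wy,y)-\int_{I_i}\theta(a+wx_s,x_s)(y-x_s)\,\alpha(ds).
\]
\end{lemma}

\begin{proof}
We may assume $w>0$. The function $\theta$ is bounded and Borel. It is non-decreasing in its second variable because $B$ is supermodular. Convexity in the first variable therefore gives, for every $u\in J$,
\begin{align*}
B(a+wy,y)-B(a+wu,y)&\ge w\,\theta(a+wu,y)(y-u)\\
&\ge w\,\theta(a+wu,u)(y-u).
\end{align*}
Set $u=x_s$ and integrate over $I_i$ against the probability measure $\alpha/w$. Jensen's inequality for $B(\cdot,y)$ completes the proof.
\end{proof}

\subsection{Construction of the Superhedge}

\begin{proof}[Proof of Theorem \ref{hedgethm}]
Set $V_n:=0$. For $i=n,\dots,1$ define
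\begin{align*}
B_i(z,x)&:=\psi_i(z,x)+V_i(z,x)+g_{i+1}(x),\\
F_i(z,y)&:=B_i(z+w_iy,y),\\
V_{i-1}(z,\cdot)&:=\conc\big(F_i(z,\cdot)-g_i\big).
\end{align*}
For $y_1,\dots,y_i\in S$, let
\[
R_i:=\sum_{j=1}^i\big(v_j(y_j)+h_j(y_1,\dots,y_{j-1})(y_j-y_{j-1})-\psi_j(z_j,y_j)\big)
\]
be the surplus of the discrete hedge, with $R_0:=0$. We show by backward induction on $i=n,\dots,0$ that
\begin{enumerate}[(a)]
\item $g_{i+1}$ is a convex vanilla payoff and $V_i+g_{i+1}\in\cD$;
\item $V_i(z_i,y_i)\le R_i$ for all $y_1,\dots,y_i\in S$.
\end{enumerate}
For $i=n$, (a) is trivial and (b) is \eqref{dischedge}.

Suppose that both hold for some $i\ge1$. Then $B_i\in\cD$, and $F_i\in\cD$ by Lemma \ref{shearlem}. Fix $y_1,\dots,y_{i-1}\in S$ and consider the affine function
\[
\ell(y):=R_{i-1}+h_i(y_1,\dots,y_{i-1})(y-y_{i-1}).
\]
Statement (b) can be rewritten as
\begin{equation}\label{minorant}
F_i(z_{i-1},y)-\ell(y)\le v_i(y)+g_{i+1}(y)\qquad(y\in S).
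\end{equation}
The left side is convex in $y$. If $S$ is finite, the right side is affine between neighbouring points of $S$. So \eqref{minorant} holds on all of $J$ in both cases.

In particular $v_i+g_{i+1}$ has a finite convex minorant, and $g_i$ is finite. A finite convex envelope of a continuous piecewise affine function with finitely many kinks is again piecewise affine, and its kinks are among the original ones. Hence $g_i$ is a convex vanilla payoff.

Since $g_i$ is the largest convex minorant, \eqref{minorant} improves to $F_i(z_{i-1},\cdot)-g_i\le\ell$. Lemma \ref{envlem} now gives $V_{i-1}+g_i\in\cD$. Moreover $V_{i-1}(z_{i-1},y_{i-1})\le\ell(y_{i-1})=R_{i-1}$. This completes the induction. For $i=0$, statement (b) reads
\begin{equation}\label{start}
V_0(0,x_0)\le0.
\end{equation}

We can now define the strategy. Let $\theta_i$ be the right derivative of $B_i$ in its first variable. Let $\Delta_i$ be the right derivative of $V_{i-1}$ in its second variable, replaced by the left derivative at the right endpoint of $J$ if there is one. Both are bounded and Borel. Since $V_{i-1}(a,\cdot)$ is concave, all $a\in\R$ and $u,y\in J$ satisfy
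\[
B_i(a+w_iy,y)-g_i(y)\le V_{i-1}(a,y)\le V_{i-1}(a,u)+\Delta_i(a,u)(y-u).
\]
Let $x$ be a path in $J$ and $a_i:=A_{t_i}(x)$. We use the last inequality with $(a,u,y)=(a_{i-1},x_{t_{i-1}},x_{t_i})$ and combine it with Lemma \ref{periodlem}. This gives
\[
B_i(a_i,x_{t_i})\le g_i(x_{t_i})+V_{i-1}(a_{i-1},x_{t_{i-1}})+\Gamma_i(x).
\]
By the definition of $B_i$,
\[
\psi_i(a_i,x_{t_i})\le(g_i-g_{i+1})(x_{t_i})+V_{i-1}(a_{i-1},x_{t_{i-1}})-V_i(a_i,x_{t_i})+\Gamma_i(x).
\]
When we sum over $i$, the terms in $V$ add up to $V_0(0,x_0)$, which is non-positive by \eqref{start}. Furthermore
\[
\sum_{i=1}^n(g_i-g_{i+1})(x_{t_i})=g_1(x_0)+\sum_{i=1}^n\big(g_i(x_{t_i})-g_i(x_{t_{i-1}})\big).
\]
This proves the first inequality of \eqref{conthedge}. The second follows from $g_i-g_{i+1}\le v_i$.
\end{proof}

\subsection{Construction of the Dominating Model}

\begin{proof}[Proof of Theorem \ref{mainthm}]
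Take $S=\R$ and fix $\psi_1,\dots,\psi_n\in\cD$. Let $(v_i,h_i)$ satisfy \eqref{dischedge}, and let $g_i$ be as in Theorem \ref{hedgethm}. Each $g_i$ is an affine function plus a non-negative combination of calls. So \eqref{spreads} implies
\[
E[g_i(X_{t_i})-g_i(X_{t_{i-1}})]\le\int g_i\,d(\mu_i-\mu_{i-1}).
\]
Taking expectations in the first inequality of \eqref{conthedge}, we obtain
\begin{equation}\label{cost}
\begin{split}
\sum_{i=1}^nE[\psi_i(A_{t_i}(X),X_{t_i})]
&\le g_1(x_0)+\sum_{i=1}^n\int g_i\,d(\mu_i-\mu_{i-1})\\
&=\sum_{i=1}^n\int(g_i-g_{i+1})\,d\mu_i\le\sum_{i=1}^n\int v_i\,d\mu_i.
\end{split}
\end{equation}
By Theorem \ref{bhp}, the infimum over all discrete superhedges gives
\begin{equation}\label{eachpsi}
\sum_{i=1}^nE[\psi_i(A_{t_i}(X),X_{t_i})]\le\max_{\pi\in\cM}\sum_{i=1}^n\int\psi_i(z_i,y_i)\,d\pi.
\end{equation}

It remains to find one $\pi$ which works for all payoffs. For $1\le i\le n$ and $\psi\in\cD$ consider the continuous affine function
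\[
\Lambda_{i,\psi}(\pi):=\int\psi(z_i,y_i)\,d\pi-E[\psi(A_{t_i}(X),X_{t_i})]
\]
on $\cM$. Suppose that no $\pi$ makes all of these non-negative. By compactness this is already the case for finitely many of them, say $\Lambda^1,\dots,\Lambda^m$. The image of $\cM$ under $(\Lambda^1,\dots,\Lambda^m)$ is then a compact convex set disjoint from $\R_+^m$. Separation yields $\lambda_1,\dots,\lambda_m\ge0$ with $\max_{\cM}\sum_j\lambda_j\Lambda^j<0$. Since $\cD$ is a convex cone, this contradicts \eqref{eachpsi}. Thus \eqref{dcx} holds for some $Y$ with law in $\cM$.

The convex order follows by choosing $\psi(z,x)=\pm z$ and $\psi(z,x)=(z-k)_+$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maincor}]
(i) Calibrated models satisfy \eqref{spreads} with equality, so their prices are at most $\bar D(\phi)$. Step models give the opposite inequality. The function $\phi(z_n)$ lies between an affine function and $\sum_i\frac{w_i}{W}\phi(Wy_i)$. Under the integrability assumption its integral is therefore continuous on the compact set $\cM$, and the maximum is attained.

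For continuous paths we argue as in \cite[Lemma 5.1]{St14}. Given a law in $\cM$, realise $Y_i$ as a function of $Y_1,\dots,Y_{i-1}$ and the increment of a Brownian motion over $[i-1,i]$. In the Brownian filtration $(\mathcal F_u)$, the martingale $N_u:=E[Y_n\,|\,\mathcal F_u]$ is continuous, with $N_0=x_0$ and $N_i=Y_i$. For small $\varepsilon>0$,
\[
X^\varepsilon_t:=N_{i-1+\min\{1,(t-t_{i-1})/\varepsilon\}}\qquad(t\in I_i)
\]
defines a continuous calibrated model, and $A_T(X^\varepsilon)\to Z_n$ almost surely as $\varepsilon\to0$. All these variables have mean $Wx_0$. Subtracting an affine minorant from $\phi$ and using Fatou's lemma, we get $\liminf_\varepsilon E[\phi(A_T(X^\varepsilon))]\ge E[\phi(Z_n)]$.

(ii) Let $X$ be optimal and let $Y$ be given by Theorem \ref{mainthm}. Then $A_T(X)\preceq Z_n$, and $\phi$ has the same finite expectation under both laws. Strassen's theorem and the strict Jensen inequality show that the laws agree. Write $\tau(t):=t_i$ for $t\in I_i$, and
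\[
d(t):=E[(X_{\tau(t)}-X_t)^2]=E[X_{\tau(t)}^2]-E[X_t^2].
\]
The identity $E[X_sX_t]=E[X_{s\wedge t}^2]$ and its analogue for $Y$ give
\begin{align*}
0=E[Z_n^2]-E[A_T(X)^2]&=\iint d(s\wedge t)\,\alpha(ds)\alpha(dt)\\
&\ge\int d(t)\,\alpha([t,T])\,\alpha(dt).
\end{align*}
Since $\alpha([t,T])>0$ for $\alpha$-almost every $t$, we conclude that $d=0$ $\alpha$-almost everywhere.

(iii) Take a step model with marginals $\mu'_i$. Toss an independent coin at time $0$, follow this model with probability $1/\lambda$, and otherwise stay at $x_0$. The resulting model satisfies \eqref{spreads}. Theorem \ref{mainthm} gives $\lambda^{-1}\bar D'(\phi)+(1-\lambda^{-1})\phi(Wx_0)\le\bar D(\phi)$.

(iv) Taking expectations in calibrated models shows that each such portfolio costs at least $\bar D(\phi)$. Conversely, let $\psi_n(z,x)=\phi(z)$ and $\psi_i=0$ for $i<n$. Theorem \ref{bhp} provides discrete superhedges with prices arbitrarily close to $\bar D(\phi)$. Theorem \ref{hedgethm} converts them into portfolios of the required form, and by \eqref{cost} this does not increase the price.
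\end{proof}

\section{Bounds for Other Market Data}

\subsection{The case of finitely many strikes}

We no longer assume that marginals are given. Let $S$ be finite and let $Q\subseteq\{1,\dots,n\}\times S$. For $(i,k)\in Q$, the call with maturity $t_i$ and strike $k$ has a bid price $\underline c_{ik}$ and an ask price $\overline c_{ik}$. The quoted strikes may differ between maturities. A model \emph{matches the quotes} if it takes its values in $J=[\min S,\max S]$ and
\[
\underline c_{ik}\le E[(X_{t_i}-k)_+]\le\overline c_{ik}\qquad\text{for }(i,k)\in Q.
\]

\begin{theorem}\label{finthm}
Let $\phi:\R\to\R$ be convex, and suppose that some model matches the quotes. Then the supremum of $E[\phi(A_T(X))]$ over all such models is attained by a step model with $Y_1,\dots,Y_n\in S$. It is thus the value of a finite linear program. It is also the price of a portfolio of cash, quoted calls and a trading gain which dominates $\phi(A_T)$ on every path in $J$. Here calls are bought at the ask and sold at the bid.
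\end{theorem}

\begin{proof}
Only the values of $\phi$ on the compact interval $WJ$ matter, so we may assume that $\phi$ is Lipschitz. Consider the linear program of minimising
\[
c+\sum_{(i,k)\in Q}\big(\lambda^+_{ik}\overline c_{ik}-\lambda^-_{ik}\underline c_{ik}\big)
\]
over $c\in\R$, $\lambda_{ik}^\pm\ge0$ and $h_i:S^{i-1}\to\R$, subject to
\[
\phi(z_n)\le c+\sum_{(i,k)\in Q}(\lambda^+_{ik}-\lambda^-_{ik})(y_i-k)_++\sum_{i=1}^nh_i(y_1,\dots,y_{i-1})(y_i-y_{i-1})
\]
for all $y\in S^n$. It is feasible, as one sees by taking $c$ large.

For any feasible point, Theorem \ref{hedgethm} gives a trading gain with which the same cash and the same calls dominate $\phi(A_T)$ on every path in $J$. The objective is therefore at least $E[\phi(A_T(X))]$ for every model $X$ which matches the quotes. In particular it is bounded below. By linear programming duality, the program and its dual both have optimal solutions, with a common value.

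The dual maximises $E[\phi(Z_n)]$ over the laws on $S^n$ under which $(x_0,Y_1,\dots,Y_n)$ is a martingale and $\underline c_{ik}\le E[(Y_i-k)_+]\le\overline c_{ik}$ for $(i,k)\in Q$. The step model of an optimal law matches the quotes and attains the common value.
\end{proof}

\begin{remark}
The program need not be written on all of $S^n$. As in \cite{EKK24}, one can use the running sum as a state variable. The unknowns are then the non-negative numbers $q_i(z,x,y)=P[Z_{i-1}=z,\,Y_{i-1}=x,\,Y_i=y]$. They satisfy $\sum_yq_1(0,x_0,y)=1$ and
\[
\sum_y(y-x)\,q_i(z,x,y)=0,\qquad\sum_xq_i(z-w_iy,x,y)=\sum_{y'}q_{i+1}(z,y,y').
\]
The objective and the quotes are linear in $q$. Conversely, every solution defines a Markov chain $(Z_i,Y_i)$ in which $Y$ is a martingale. If the weights $w_i$ are equal and $S$ consists of $N$ equally spaced points, there are at most $n^2N^3$ unknowns.
\end{remark}

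\subsection{The case of infinitely many marginals}

Let $\cT\subseteq[0,T]$ be a closed set containing $0$ and $T$. Let $(\mu_t)_{t\in\cT}$ increase in convex order, with $\mu_0=\delta_{x_0}$ and call prices $C_t$. We write $\tau(t):=\min(\cT\cap[t,T])$ for the next maturity.

Choose finite sets $\{0,T\}\subseteq\cT_1\subseteq\cT_2\subseteq\dots\subseteq\cT$ whose union $\cT_\infty$ is dense in $\cT$ and contains the endpoints of all components of $[0,T]\setminus\cT$. The corresponding functions $\tau_j$ decrease to $\tau$ pointwise. Indeed, $\tau(t)$ either belongs to $\cT_\infty$ or is approached from the right by points of $\cT_\infty$. Let $\bar D_j(\phi)$ be the discrete bound for the maturities $\cT_j$.

\begin{theorem}\label{fullthm}
Suppose that $m(t):=\int x^2\,d\mu_t$ is finite and right-continuous on $\cT$.
\begin{enumerate}[(i)]
\item Let $X$ be a model with
\[
E[(X_t-k)_+]-E[(X_s-k)_+]\le C_t(k)-C_s(k)
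\]
for all $k$ and all $s<t$ in $\cT$. Then there is a model $Y$ such that $Y_t\sim\mu_t$ on $\cT$, $Y_t=Y_{\tau(t)}$ on $[0,T]$, and $A_T(X)\preceq A_T(Y)$.
\item Let $\phi$ be convex and Lipschitz. Then $\bar D_j(\phi)$ decreases to the supremum of $E[\phi(A_T)]$ over all models with marginals $(\mu_t)_{t\in\cT}$. This supremum is attained by a model with $Y_t=Y_{\tau(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $j$ let $Y^j$ be any step model which is calibrated on $\cT_j$. The second moments are bounded by $m(T)$. Along a subsequence, $(Y^j_t)_{t\in\cT_\infty}$ therefore converges in law to a martingale $(Y_t)_{t\in\cT_\infty}$ with marginals $\mu_t$.

For $t\in[0,T]$ put $Y_t:=\lim_jY_{\tau_j(t)}$ where this limit exists in $\R$, and $Y_t:=x_0$ elsewhere. This process is jointly measurable and satisfies $Y_t=Y_{\tau(t)}$. By backward martingale convergence, the limit exists almost surely for each $t$, and
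\[
Y_t=E[Y_T\,|\,\mathcal G_t],\qquad\mathcal G_t:=\bigcap_j\sigma\big(Y_s:s\in\cT_\infty,\ s\le\tau_j(t)\big).
\]
So $Y$ is a model. For $t\in\cT$, a martingale coupling of $\mu_t$ and $\mu_{\tau_j(t)}$ has mean squared increment $m(\tau_j(t))-m(t)$, which tends to $0$. Hence $Y_t\sim\mu_t$.

For $l\le j$ we have
\[
E\Big|A_T(Y^j)-\int Y^j_{\tau_l(t)}\,\alpha(dt)\Big|\le\varepsilon_l:=\int\sqrt{m(\tau_l(t))-m(\tau(t))}\,\alpha(dt),
\]
and the same bound holds with $Y$ in place of $Y^j$. Dominated convergence gives $\varepsilon_l\to0$. For fixed $l$, the integral on the left is a finite linear combination of coordinates. It converges in law to its counterpart for $Y$ and is bounded in $L^2$. It follows that along our subsequence
\begin{equation}\label{limit}
E[\phi(A_T(Y^j))]\to E[\phi(A_T(Y))]\qquad\text{for every Lipschitz }\phi.
\end{equation}

For (i), choose $Y^j$ by Theorem \ref{mainthm}, so that $A_T(X)\preceq A_T(Y^j)$, and apply \eqref{limit}. For (ii), Corollary \ref{maincor}(i) shows that $\bar D_j(\phi)$ is non-increasing in $j$ and dominates the supremum in question. Choose $Y^j$ to attain $\bar D_j(\phi)$. By \eqref{limit}, the model $Y$ attains $\lim_j\bar D_j(\phi)$.
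\end{proof}

\section{Notes on the Assumptions}

We finish with three examples, each with maturities $t_1=1$ and $t_2=2$. The first shows that \eqref{spreads} cannot be weakened to $\mathrm{Law}(X_{t_i})\preceq\mu_i$. Raising the prices of some calls can lower the upper bound for an Asian call.

\begin{example}\label{exorder}
Let $x_0=-\frac12$, $w_1=w_2=1$, $\phi(a)=(a+1)_+$ and
\[
\mu_2=\tfrac38\delta_{-2}+\tfrac12\delta_0+\tfrac18\delta_2.
\]
Suppose that $Y_1$ has mean $-\frac12$ and takes its values in $[-1,1]$. A martingale transport to $\mu_2$ is determined by $s(u):=P[Y_2\ne0\,|\,Y_1=u]$, through $P[Y_2=\pm2\,|\,Y_1=u]=s(u)/2\pm u/4$. The constraints are $|u|/2\le s(u)\le1$ and $E[s(Y_1)]=\frac12$. A direct calculation gives
\[
E[\phi(Y_1+Y_2)\,|\,Y_1=u]=1+\tfrac74u+\tfrac14u^2+\tfrac12(1-u)s(u).
\]
For $\mu_1=\frac12(\delta_{-1}+\delta_0)$ the price is $\frac34-\frac14s(0)$, so the upper bound is $\frac34$. Now consider
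\[
\tilde\mu_1=\tfrac12\delta_{-1}+\tfrac14(\delta_{-1/2}+\delta_{1/2})\succeq\mu_1.
\]
The coefficient of $s(u)$ is largest at $u=-1$, so the optimum is $s(\pm\frac12)=\frac14$ and $s(-1)=\frac34$. The upper bound drops to $\frac{23}{32}$.
\end{example}

The second example shows that step models need not be optimal for a sum of two Asian options with different fixing dates.

\begin{example}\label{exsum}
Keep $\mu_1$ and $\mu_2$ from Example \ref{exorder}, and consider the payoff
\[
(X_1+X_2+1)_++(X_{1/2}+X_2-1)_+.
\]
In a step model $X_{1/2}=X_1$, and the second term has expectation $\frac14s(0)$. Every calibrated step model therefore gives the price $\frac34$. The model with $s(0)=0$ which stays at $x_0$ on $[0,1)$ gives $\frac34+\frac1{16}$.
\end{example}

The last example shows that Corollary \ref{maincor}(i) does not extend to a basket of two assets whose individual marginals are given.

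\begin{example}
Let $(X,X')$ be a two-dimensional martingale starting at $(\frac32,0)$, with
\begin{align*}
X_1&\sim\tfrac12(\delta_1+\delta_2),& X_2&\sim\tfrac14\delta_0+\tfrac34\delta_2,\\
X'_1&=0,& X'_2&\sim\tfrac14\delta_{-2}+\tfrac12\delta_0+\tfrac14\delta_2.
\end{align*}
The option pays $\phi\big(\int_0^2(X_t+X'_t)\,dt\big)$ with $\phi(a)=(a-2)_++2(a-5)_+$. The pair $(X_1,X_2)$ must take the values $(2,2)$, $(1,2)$ and $(1,0)$ with probabilities $\frac12$, $\frac14$ and $\frac14$. For these three values and $X_2'\in\{-2,0,2\}$ one checks that
\[
\phi(X_1+X_2+X'_2)\le\phi(X_1+X_2)+(X_1-\tfrac12)X'_2+\tfrac12|X'_2|.
\]
The middle term on the right has mean zero. So every step model gives a price of at most $\frac54+\frac12=\frac74$.

Now take $X'_2=2(X_2-X_1)$. Let both assets keep their initial values on $[0,1)$ and have their terminal values on $(1,2]$. In the three cases the integral equals $\frac72$, $\frac{11}2$ and $-\frac12$. The price is $\frac{15}8>\frac74$.
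\end{example}

\end{document}
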